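# Logarithmic Small-Loss and Gradual-Variation Bounds for Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of online portfolio selection with arbitrary price relatives depends on the loss $L_T^\star$ of the best portfolio and on the gradual variation $V_T$. For $d$ assets and $T$ rounds, let $D_T=\min\{L_T^\star,\,V_T+\log T\}$. We prove a regret bound of $O(d\log(d+D_T))$ and a matching lower bound when $D_T$ is large relative to $d$. We also give an algorithm with regret $O(d^4\log^2(d+D_T))$ whose per-round time is almost linear in $d$. Earlier bounds at this cost grow as $\sqrt{L_T^\star}$ or $\sqrt{V_T}$, and they grow as $\log T$ even on the easiest data. Our small-loss bounds do not depend on $T$, which answers a question of Tsai, Lin, and Li.

## 1 Introduction

In online portfolio selection (OPS), an investor repeatedly divides their wealth among $d$ assets and competes, over $T$ rounds, with the best constant rebalanced portfolio. The losses are neither Lipschitz nor smooth, which makes it hard to obtain a small regret at a small computational cost. The known algorithms fall into two groups.

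- The first group takes $\tilde O(d)$ time per round and has regret $\sqrt{dT}$, up to logarithmic factors. Soft-Bayes [18] is an example.
- The second group has regret polylogarithmic in $T$ and takes at least cubic time per round [5, 12, 14, 16, 24]. The best guarantees with time independent of $T$ are due to Jouanne, Santoni, and Scullin [13]: regret $O(d\log(T+d))$ in $O(d^5)$ time, and regret $O(d^2\log T)$ in $O(d^3)$ time.

A data-dependent bound replaces $T$ by a measure of the difficulty of the data. Tsai, Lin, and Li [22] proved the first such bounds for OPS without the no-junk-bonds assumption, that is, without a positive lower bound on the price relatives. Their main theorem gives two algorithms, each with $\tilde O(d)$ per-round time, whose regrets are
$$O\big(\sqrt{dL_T^\star}\,\log T+d\log^2T\big)\qquad\text{and}\qquad O\big(\sqrt{dV_T}\,\log T+d\log T\big).$$
Here $L_T^\star$ is the loss of the best portfolio and $V_T$ is the gradual variation (Section 3.1). They asked whether the regret can be logarithmic in $L_T^\star$, and thus constant in $T$ on easy data. They considered this unlikely.

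We show that it can, and that the dependence on $V_T$ can be made logarithmic at the same time.

**Theorem 1.1.** *Let $D_T:=\min\{L_T^\star,\,V_T+\log T\}$. There are deterministic algorithms, given only $d$, with the following guarantees for every $T$ and every sequence of price relatives.*

*(a) Regret $O\big(\min\{d^4\log^2(d+D_T),\ d^3\log(T+1)\}\big)$, with $\tilde O(d)$ per-round time.*

*(b) Regret $O(d^3\log(d+D_T))$, with $\tilde O(d^3)$ per-round time.*

*(c) Regret $O(d\log(d+D_T))$, with no polynomial bound on the time.*

Theorem 6.3 shows that (c) is minimax optimal, jointly in $d$, $L_T^\star$, $V_T$, and $T$, provided that $D_T$ may reach $(8d)^3$ and $V_T$ may reach $4d$. In particular, the term $\log T$ in $D_T$ is necessary.

Part (a) keeps the almost linear time of [22] and improves the dependence on $L_T^\star$ and $V_T$ exponentially. To our knowledge, it is also the first OPS algorithm with almost linear time and logarithmic worst-case regret. Its power of $d$ is larger, so the gain appears when the data quantities or the horizon are large relative to $d$. Nothing need be lost elsewhere. Dividing the initial wealth equally among this algorithm and the two of [22] gives one $\tilde O(d)$-time algorithm whose regret is within $\log3$ of the best of the three. Appendix A tabulates the bounds.

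**Technical Contributions.**

- We prove a second-order regret bound for a variant of Algorithm Q of [13] and show that it rarely restarts. This yields regret $O(Bd^2\log T)$ in $O(d+d^2/B)$ time for every $B\in\mathbb N$ (Corollary 4.2). The case $B=1$ improves the time of Algorithm Q by a factor of $d$.
- The log-barrier pays for every scale through which the weight of an asset passes, which costs $\log T$. We estimate the scales by a closed-form first-order method (Lemma 5.1) and pay only for the last two scales of each asset (Theorem 5.2).
- We compress a game with $L_T^\star\le M$, online, into one with $\exp(O(M))$ rounds (Proposition 6.2). This removes $T$ from the small-loss bounds.

**Notations.** We write $[d]=\{1,\dots,d\}$, $e$ for the all-ones vector, $e_i$ for the standard basis vectors, and $v(i)$ for the entries of $v$. The probability simplex is $\Delta$, and $\operatorname{ri}\Delta$ consists of its points with positive entries. The product $\odot$, the quotient $\oslash$, the positive part $(\cdot)_+$, and inequalities between vectors are entrywise. Constants in $O(\cdot)$ are absolute. Time counts exact operations on real numbers and is not amortized. In the cost of round $t$ of our algorithms, $\tilde O$ hides powers of $\log d$ and $\log\log t$.

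## 2 Related Works

### 2.1 Newton Methods for Online Portfolio Selection

Online Newton Step [8] has logarithmic regret when the gradients are bounded, and Mhammedi and Gatmiry [15] reduced its running time in that setting. Variants with the log-barrier handle unbounded gradients [14, 16, 24].

Algorithm Q of [13] also replaces the barrier by a quadratic, and discounts the accumulated curvature whenever that quadratic is re-centered. Algorithm 1 below follows this design. The soft restart, the gain from re-centering, and the comparison through tangents are ideas of [13]. We give a complete analysis because we need a data-dependent bound and a lower bound on the time between restarts. Mini-batching is standard, as is the use of interleaved copies to absorb delays [23].

### 2.2 Negative Regret and Restarts

Increasing learning rates and linear biases produce negative terms in regret bounds [1, 3]. They were brought to OPS in [14, 24], and Algorithm 2 uses a bias of this kind. Algorithm 3 combines restarted copies of a base algorithm by Fixed Share [11], as in work on adaptive regret [7, 10]. Mhammedi and Rakhlin [16] used adaptive regret in OPS. Our restarts are indexed by changes of scale, of which there are only $O(d\log T)$.

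### 2.3 Data-Dependent Bounds

- Under the no-junk-bonds assumption, the regret can be logarithmic in the best loss [17], the gradual variation [4], or the variance of the price relatives [9]. These bounds diverge as the smallest price relative tends to zero.
- Without that assumption, the closest works are [22] and that of Putta and Agrawal [19]. The latter obtain $O(\min\{dR\log T,\sqrt{dT\log T}\})$, where $R$ is the largest ratio of two price relatives in a round. They also obtain a gradual-variation bound, and $O(d\log T)$ given accurate predictions. We borrow from [22] the idea of predicting the multiplicative gradient $x\odot\nabla f_t(x)$.
- For one-dimensional betting, priors that are heavy near zero [20] give iterated-logarithmic regret on paths with bounded wealth; see Agrawal and Ramdas [2]. The geometric grid in Section 6.1 plays a similar role. Our lower bound uses Shtarkov's method [21].

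## 3 Local Properties of the Logarithmic Loss

### 3.1 Online Portfolio Selection

Let $d\ge2$. In round $t$, the investor chooses $x_t\in\Delta$, observes a non-zero $a_t\in\mathbb R_+^d$, and loses $f_t(x_t)$, where $f_t(x):=-\log\langle a_t,x\rangle$. Define
$$L_T(u):=\sum_{t=1}^Tf_t(u),\qquad L_T^\star:=\min_{u\in\Delta}L_T(u),\qquad R_T(u):=\sum_{t=1}^Tf_t(x_t)-L_T(u).$$
The regret is $R_T:=\max_{u\in\Delta}R_T(u)$. It does not change when $a_t$ is rescaled. As in [22], we normalize so that $\|a_t\|_\infty=1$, and $L_T^\star$ always refers to the normalized vectors. Thus $f_t\ge0$ on $\Delta$.

For $x\in\operatorname{ri}\Delta$, let
$$z_t(x):=\frac{a_t}{\langle a_t,x\rangle}-e,\qquad s_t(x):=x\odot z_t(x),\qquad s_0(x):=0 .$$
Then
$$f_t(x)-f_t(u)=\log\big(1+\langle z_t(x),u\rangle\big),\qquad u\in\Delta. \tag{1}$$
Since $x+s_t(x)\in\Delta$, both $\|s_t(x)\|_2^2$ and $\|s_t(x)-s_{t-1}(x)\|_2^2$ are at most $2$. The gradual variation is
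$$V_T:=\sum_{t=2}^T\sup_{x\in\operatorname{ri}\Delta}\big\|x\odot(\nabla f_t(x)-\nabla f_{t-1}(x))\big\|_2^2=\sum_{t=2}^T\sup_{x\in\operatorname{ri}\Delta}\|s_t(x)-s_{t-1}(x)\|_2^2 .$$
This is the algorithm-independent quantity in [22]. Their theorem holds with the suprema replaced by the values at their own iterates. The three-way combination in Section 1 retains that form of their bound.

We repeatedly use the following standard fact.

**Lemma 3.1 (Aggregation).** *Give a fraction $\pi_j$ of the initial wealth to the $j$-th of countably many strategies, where $\sum_j\pi_j=1$. For every $j$, the cumulative loss of the combination exceeds that of strategy $j$ by at most $\log(1/\pi_j)$.*

Indeed, the cumulative loss is the negative logarithm of the final wealth. The combination plays the wealth-weighted average of the portfolios.

### 3.2 Three Inequalities

The *tilt* of $x\in\operatorname{ri}\Delta$ is a portfolio that can be computed before round $t$:
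$$\operatorname{tilt}_t(x):=x+\tfrac14\,x\odot\big(s_{t-1}(x)-\langle x,s_{t-1}(x)\rangle e\big).$$

**Lemma 3.2.** *Let $x\in\operatorname{ri}\Delta$ and $u,u'\in\Delta$.*

*(i) $\|s_t(x)\|_2^2\le f_t(x)$.*

*(ii) $\operatorname{tilt}_t(x)\in\operatorname{ri}\Delta$, and $f_t(\operatorname{tilt}_t(x))\le f_t(x)-\frac18\|s_t(x)\|_2^2+\frac18\|s_t(x)-s_{t-1}(x)\|_2^2$.*

*(iii) Let $q=\langle a_t,u\rangle>0$ and $0\le\varepsilon\le1/2$. If $\langle a_t,u'\rangle\ge q-\varepsilon q(1-q)$, then $f_t(u')\le(1+2\varepsilon)f_t(u)$.*

Part (i) is a relative of the self-bounding lemma in [22]. Part (ii) says that if $\sum_t\|s_t\|_2^2$ is much larger than $V_T$, then tilting gains a large amount. The proof is in Appendix B.

## 4 Analysis of a Newton Method with Soft Restarts

Let $h(x):=-\sum_i\log(d\,x(i))$ be the log-barrier, which is non-negative on $\operatorname{ri}\Delta$. Let $\|v\|_y:=\|v\oslash y\|_2$ and $\mathcal H:=\{x:\langle e,x\rangle=1\}$. We model $-\log(1+r)$, and the barrier near a center $y$, by
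$$\phi(r):=-r+\tfrac38r^2,\qquad h_y(x):=h(y)+\sum_{i=1}^d\phi\Big(\frac{x(i)}{y(i)}-1\Big).$$

**Algorithm 1 (Newton method with soft restarts).** Set $\lambda:=15000\,d$, $y\leftarrow e/d$, and $Q\leftarrow0$. Write $F:=Q+\lambda h_y$ for the current $Q$ and $y$. In round $t$:

1. Play $x_t\leftarrow\arg\min_{\mathcal H}F$ and observe $a_t$.
2. Set $Q\leftarrow Q+\phi(\langle z_t(x_t),\cdot\rangle)$, and then $x^+\leftarrow\arg\min_{\mathcal H}F$.
3. If $\|x^+-y\|_y\ge1/30$, make a *soft restart*: replace $Q$ by the average of $Q$ and its tangent at $x^+$, and set $y\leftarrow x^+$.

**Theorem 4.1.** *Algorithm 1 plays in $\operatorname{ri}\Delta$. After the start, and after each soft restart, it plays at least $50d$ rounds before the next soft restart. For every $u\in\operatorname{ri}\Delta$,*
$$R_T(u)\le2\lambda h(u)+3\lambda d+d\log\Big(1+\sum_{t=1}^T\|s_t(x_t)\|_2^2\Big).$$

Define $\operatorname{osc}(a):=1-\min_ia(i)/\max_ia(i)\in[0,1]$.

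**Corollary 4.2.** *For every $B\in\mathbb N$, there is an algorithm $\mathsf{Newton}_B$ that plays in $\operatorname{ri}\Delta$, takes $O(d+d^2/B)$ time in every round including the first, and satisfies*
$$R_T(u)=O\Big(Bd\,\Big[h(u)+d+\log\Big(1+\sum_{t=1}^T\operatorname{osc}(a_t)^2\Big)\Big]\Big),\qquad u\in\operatorname{ri}\Delta .$$
*In particular, $R_T=O(Bd^2\log(T+1))$.*

Both results are proved in Appendix C. Neither requires the $a_t$ to be normalized.

## 5 A Guided Newton Method

A *budget* is an integer $M\ge\max\{d,M_0\}$, where $M_0$ is a sufficiently large absolute integer. A game is *$M$-easy* if
$$\log T\le M\qquad\text{and}\qquad\min\{L_T^\star,V_T\}\le M .$$
This section attains regret polylogarithmic in $M$ on $M$-easy games, with $M$ known. Throughout, $P:=M^4$ and $K:=P^3$.

### 5.1 The Guide

The obstacle in Corollary 4.2 is $h(u)$, which is large near the boundary of the simplex. We overcome it by measuring each asset on its own scale. The scales come from log-barrier mirror descent on the orthant, modified so that any excess of an inverse weight over its previous record is halved.

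**Algorithm 2 (Guide).** Set $w_1=m_1=d\,e$. In round $t$:

1. Let $y_t:=e\oslash w_t$. Output $p_t:=y_t/\langle e,y_t\rangle$ and $m_t$.
2. Observe $a_t$. Let $g_t:=e-a_t/\langle a_t,y_t\rangle$ and $w'_{t+1}:=w_t+g_t/20$.
3. Let $\delta_t:=\frac12(w'_{t+1}-m_t)_+$, $\ m_{t+1}:=m_t+\delta_t$, and $w_{t+1}:=w'_{t+1}-\delta_t$.

In this section and in Appendix D, $z_t$ stands for $z_t(p_t)$.

**Lemma 5.1.** *The sequence $m_t$ is non-decreasing, and $e\le w_t\le m_t\le(d+t-1)e$. Suppose that the game is $M$-easy, and let $u$ minimize $L_T$. Then either $\sum_tf_t(\operatorname{tilt}_t(p_t))\le L_T^\star$, or all of the following hold.*

*(i) $\sum_tf_t(p_t)\le L_T^\star+P$ and $\langle m_T,u\rangle\le P$.*

*(ii) $\sum_t\|z_t\oslash m_t\|_1^2\le P$.*

*(iii) $\big|\sum_{t=\tau}^{\tau'}z_t(i)\big|\le P\,m_{\tau'}(i)$ for all $i\in[d]$ and $1\le\tau\le\tau'\le T$.*

These bounds are only polynomial in $M$. That suffices, because they enter the final regret through a logarithm.

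### 5.2 Runs and Restart Schedules

The *level* of asset $i$ in round $t$ is $k_t(i):=\lfloor\log_Km_t(i)\rfloor$. Round $t$ is an *event* if $t=1$ or $k_t\ne k_{t-1}$. Events are numbered $0,1,2,\dots$ For $\tau\le t$, define
$$c_{\tau,t}(i):=\begin{cases}\min\{1,K^{1-k_\tau(i)}\},&\text{if }k_t(i)=k_\tau(i),\\0,&\text{otherwise.}\end{cases}$$

A *run started at $\tau$* is a fresh copy of $\mathsf{Newton}_B$ on $d+1$ synthetic assets. In round $t\ge\tau$, synthetic asset $0$ is the portfolio $p_t$, and synthetic asset $i\in[d]$ is the portfolio $p_t+c_{\tau,t}(i)(e_i-p_t)$. The run plays the mixture of these portfolios chosen by $\mathsf{Newton}_B$. Their price relatives, divided by $\langle a_t,p_t\rangle$, are
$$\tilde a_t(0)=1,\qquad\tilde a_t(i)=1+c_{\tau,t}(i)\,z_t(i). \tag{2}$$

We keep $n$ *slots*, each holding one run. A schedule says when a slot discards its run and starts a new one. Every slot starts a run in round $1$.

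- *Per-asset schedule.* The slots are $0,\dots,d$. Slot $i\in[d]$ starts a new run whenever the level of asset $i$ changes. Slot $0$ keeps its first run.
- *Dyadic schedule.* The slots are $0,\dots,\lceil\log_2P\rceil$. Slot $l$ starts a new run at each event whose number is divisible by $2^l$.

**Algorithm 3 (Guided Newton method).** Give half of the initial wealth to the strategy $\operatorname{tilt}_t(p_t)$, and divide the other half equally among the slots. In round $t$:

1. Obtain $p_t$ and $m_t$ from Algorithm 2.
2. If $t$ is an event, start new runs according to the schedule. Collect a fraction $1/P$ of the wealth of every slot and divide it equally among the slots.
3. Invest the wealth of each slot according to its run, and the wealth of the tilted strategy in $\operatorname{tilt}_t(p_t)$.

**Theorem 5.2.** *Algorithm 3 plays in $\operatorname{ri}\Delta$. On every $M$-easy game, its regret is $O(Bd^3\log M)$ with the per-asset schedule and $O(Bd^3\log^2M)$ with the dyadic schedule.*

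Lemma 5.1 and Theorem 5.2 are proved in Appendix D.

**Time Complexity.** The guide and the tilt take $O(d)$ time, and each run takes $O(d+d^2/B)$. The per-asset schedule with $B=1$ therefore takes $O(d^3)$ time. In the dyadic schedule, all slots $l$ for which $2^l$ exceeds the current event number have the same run and the same wealth, so we store them once. There are at most $1+d\log(d+t)$ events up to round $t$. Hence $O(\log(d\log(d+t)))$ runs are distinct, and $B=d$ gives $\tilde O(d)$ time.

## 6 Data-Dependent Bounds for OPS

The proofs of Propositions 6.1 and 6.2 and of Theorem 6.3 are in Appendix E.

### 6.1 The Optimal Rate for a Known Budget

Consider the vectors whose entries all lie in $\{(1+M^{-2})^{-k}:k=0,\dots,4M^3\}$. Let $\mathcal U_M\subset\operatorname{ri}\Delta$ be the set of their normalizations.

**Proposition 6.1.** *Aggregate, with equal weights, the strategies $t\mapsto x$ and $t\mapsto\operatorname{tilt}_t(x)$ for $x\in\mathcal U_M$. The resulting algorithm plays in $\operatorname{ri}\Delta$ and has regret $O(d\log M)$ on every $M$-easy game.*

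### 6.2 Removing the Horizon and the Budget

Let $\{\mathsf A_M\}$ be algorithms that play in $\operatorname{ri}\Delta$ and have regret at most $\Psi(M)$ on $M$-easy games, where $\Psi$ is non-negative and non-decreasing. Let $S_t:=\sum_{\tau\le t}(e-a_\tau)$. Asset $i$ is *alive* in round $t$ if $S_{t-1}(i)\le\exp(3M)$. Let $\bar a_t$ be $a_t$ with the entries of all other assets set to zero.

**Algorithm 4 (Compression, $\mathsf C_M$).** Group the rounds into blocks. At the start of a block, obtain a portfolio $x$ from $\mathsf A_{4M}$ and set $b\leftarrow e$. In each round $t$ of the block:

1. Play $x\odot b/\langle x,b\rangle$, observe $a_t$, and set $b\leftarrow b\odot\bar a_t$.
2. If $b=0$, play $e/d$ in all later rounds.
3. Otherwise, if $b(i)<1-1/M$ for some asset $i$ alive in round $t$, end the block and pass $b/\|b\|_\infty$ to $\mathsf A_{4M}$.

**Proposition 6.2.** *For every $T$, if $L_T^\star\le M$, then $\mathsf C_M$ has regret at most $\Psi(4M)+11$.*

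**Proof of Theorem 1.1.** Choose $\mathsf A_M$ and a worst-case algorithm $\mathsf W$ as follows.

- For (a), take Algorithm 3 with the dyadic schedule and $B=d$, and $\mathsf W=\mathsf{Newton}_d$.
- For (b), take Algorithm 3 with the per-asset schedule and $B=1$, and $\mathsf W=\mathsf{Newton}_1$.
- For (c), take the algorithm of Proposition 6.1. Let $\mathsf W$ be Universal Portfolio, whose regret is at most $(d-1)\log(T+1)$ for every $T$ [5].

Let $M_1=\max\{d,M_0\}$ and $M_{j+1}=M_j^2$. For each $j\ge1$, form two strategies. Both follow $\mathsf W$ for $M_j$ rounds. Afterwards one starts $\mathsf A_{M_j}$ and the other starts $\mathsf C_{M_j}$. Aggregate all these strategies, giving each of the two the weight $2^{-j-2}$, together with $\mathsf W$ itself with weight $1/2$. This last component gives the second bound in (a).

Let $j$ be the least positive index with $M_j\ge D_T$. Then $\log M_j=O(\log(d+D_T))$ and $j=O(\log M_j)$. Deleting the first $M_j$ rounds does not increase $T$, $L_T^\star$, or $V_T$. So the remaining game, if there is one, is $M_j$-easy or has best loss at most $M_j$. Regret is subadditive over consecutive intervals. By Lemma 3.1 and Proposition 6.2, $R_T$ is at most the regret of $\mathsf W$ in the first $\min\{T,M_j\}$ rounds plus $\Psi(4M_j)+11+(j+2)\log2$. This gives the three data-dependent bounds.

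In round $t$, all strategies with $M_j\ge t$ coincide with $\mathsf W$. Only $O(\log\log(t+2))$ others must be simulated, which gives the time bounds. ∎

### 6.3 Lower Bound

**Theorem 6.3.** *Let $4d\le V\le2T$ and $D:=\min\{L,\,V+\log T\}\ge(8d)^3$. For every deterministic algorithm, even one given $T$, $L$, and $V$, there is a game of $T$ rounds with $L_T^\star\le L$, $V_T\le V$, and*
$$R_T\ge\frac{d-1}{6}\log D .$$

The condition $V\le2T$ loses nothing, because $V_T\le2T$ always holds. With Theorem 1.1(c), the minimax regret over this class of games is $\Theta(d\log\min\{L,V+\log T\})$. In particular, even $V_T\le4d$ forces a regret of order $d\log\log T$ for large $T$.

## 7 Concluding Remarks

The no-junk-bonds assumption is not needed for regret logarithmic in $L_T^\star$. For regret logarithmic in $V_T$, dropping the assumption costs an additive term of order $d\log\log T$. Both bounds remain polylogarithmic when the per-round time is almost linear in $d$.

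Our efficient algorithms do not have the optimal dependence on $d$, and the algorithm that does takes time exponential in $d$. We do not know whether regret $O(d\log(d+D_T))$ is attainable in polynomial time. We have not optimized the constants, which are large, or studied finite-precision arithmetic.

## Appendix A. Comparison of Regret Bounds

All entries hold for arbitrary price relatives. We assume $T\ge d$.

| Algorithm | Regret ($O$) | Per-round time, up to logarithms |
|---|---|---|
| Soft-Bayes [18] | $\sqrt{dT\log d}$ | $d$ |
| Small-loss algorithm of [22] | $\sqrt{dL_T^\star}\log T+d\log^2T$ | $d$ |
| Gradual-variation algorithm of [22] | $\sqrt{dV_T}\log T+d\log T$ | $d$ |
| VB-FTRL [12] | $d\log T$ | $d^2T$ |
| Algorithm Q of [13] | $d^2\log T$ | $d^3$ |
| Rate-optimal algorithm of [13] | $d\log T$ | $d^5$ |
| **Corollary 4.2**, $B=1$ | $d^2\log T$ | $d^2$ |
| **Corollary 4.2**, $B=d$ | $d^3\log T$ | $d$ |
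| **Theorem 1.1(a)** | $d^4\log^2(d+D_T)$ | $d$ |
| **Theorem 1.1(b)** | $d^3\log(d+D_T)$ | $d^3$ |
| **Theorem 1.1(c)** | $d\log(d+D_T)$ | $T^{O(d)}$ |

## Appendix B. Proof of Lemma 3.2 (Three Inequalities)

Here and below we use
$$\log(1+\zeta)\ge\zeta-\zeta^2\quad(\zeta\ge-\tfrac12),\qquad\qquad\zeta-\log(1+\zeta)\ge\frac{\zeta^2}{2\max\{1,1+\zeta\}}\quad(\zeta>-1). \tag{3}$$
Write $s=s_t(x)$, $\hat s=s_{t-1}(x)$, and $r=x+s\in\Delta$.

(i) Since $a_t\le e$, the relative entropy of $r$ with respect to $x$ is $\sum_ir(i)\log(a_t(i)/\langle a_t,x\rangle)\le f_t(x)$. By Pinsker's inequality, it is at least $\frac12\|s\|_1^2$. The positive and negative parts of $s$ each have $\ell_1$-norm $\frac12\|s\|_1$, so $\|s\|_2^2\le\frac12\|s\|_1^2$.

(ii) The entries of $\operatorname{tilt}_t(x)$ sum to one, and $\|\hat s\|_\infty\le1$ gives $\operatorname{tilt}_t(x)\ge x/2$. We have $\langle a_t,\operatorname{tilt}_t(x)\rangle/\langle a_t,x\rangle=1+\zeta$, where
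$$\zeta=\tfrac14\langle s,\hat s\rangle=\tfrac18\big(\|s\|_2^2+\|\hat s\|_2^2-\|s-\hat s\|_2^2\big).$$
By the Cauchy–Schwarz inequality, $|\zeta|\le\frac12$ and $\zeta^2\le\frac18\|\hat s\|_2^2$. Now apply (3).

(iii) We have $f_t(u')-f_t(u)\le-\log(1-\varepsilon(1-q))\le2\varepsilon(1-q)\le2\varepsilon f_t(u)$. ∎

## Appendix C. Proofs in Section 4 (Soft Restarts)

### C.1 Proof of Theorem 4.1

Write $z_t=z_t(x_t)$ and $H=\sum_t\|s_t(x_t)\|_2^2$. Let $N$ be the Hessian of $F$ as an operator on $E:=e^\perp$. Vectors are projected onto $E$ before $N^{-1}$ is applied.

We always have $\langle v,Nv\rangle\ge\frac34\lambda\|v\|_y^2$ on $E$. So if a vector $g$ represents the derivative of $F$ along $E$ at $x\in\mathcal H$, then the minimizer $x'$ of $F$ on $\mathcal H$ satisfies
$$\|x'-x\|_y\le\frac{4}{3\lambda}\|y\odot g\|_2,\qquad F(x)-F(x')\le\frac{2}{3\lambda}\|y\odot g\|_2^2. \tag{4}$$

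**The potential.** We show by induction that $\|x_t-y\|_y\le1/30$ in step 1, and that
$$\Phi:=\min_{\mathcal H}F+\tfrac23\log\det N$$
never decreases. The first claim implies $x_t\in\operatorname{ri}\Delta$. Initially $x_1=y$, $\min_{\mathcal H}F=0$, and $N=N_0:=\frac34\lambda d^2I$.

In step 2, the added function vanishes at $x_t$ and has gradient $-z_t$ there. Since $\|y\odot z_t\|_2\le\frac{30}{29}\sqrt2$, inequality (4) gives $\|x^+-x_t\|_y\le2/\lambda$. The new Hessian is $N_+=N+\frac34z_tz_t^\top$, and the minimum decreases by
$$\tfrac12\langle z_t,N_+^{-1}z_t\rangle=\tfrac23\Big(1-\frac{\det N}{\det N_+}\Big)\le\tfrac23\log\frac{\det N_+}{\det N}.$$
Thus step 2 does not decrease $\Phi$.

At a soft restart, let $\xi=(x^+-y)\oslash y$, where $y$ is the old center. Then $\varrho:=\|\xi\|_2\in[\frac1{30},\frac1{15}]$. The value and gradient of $Q$ at $x^+$ do not change. By (3), $F(x^+)$ increases by
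$$\lambda\big(h(x^+)-h_y(x^+)\big)=\lambda\sum_i\Big(\xi(i)-\log(1+\xi(i))-\tfrac38\xi(i)^2\Big)\ge\tfrac3{32}\lambda\varrho^2 .$$
The derivative of the new $F$ at $x^+$ along $E$ is represented by $g=\lambda(\nabla h(x^+)-\nabla h_y(x^+))$, and
$$\|x^+\odot g\|_2=\lambda\big\|\tfrac14\xi-\tfrac34\,\xi\odot\xi\big\|_2\le0.3\,\lambda\varrho .$$
By (4), $\|x_{t+1}-x^+\|_{x^+}\le0.4\varrho\le0.8/30$, and the new minimum is at most $0.06\lambda\varrho^2$ below the new value of $F(x^+)$. So the minimum rises by at least $(\frac3{32}-0.06)\lambda/900>d/2$. The new Hessian is at least $N_+/2$, so $\frac23\log\det N$ falls by at most $\frac23d\log2<d/2$. This completes the induction.

Between soft restarts, the distance to the center must grow from at most $0.8/30$ to at least $1/30$, in steps of at most $2/\lambda$. This takes at least $\lambda/300=50d$ rounds.

**Tangents.** The tangent of $\phi$ at $b$ is $\phi_b(r)=-r+\frac34br-\frac38b^2$, which is concave in $b$. If $|b|\le1/3$ and $c=3b/4$, then
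$$\sup_{r>-1}\{\log(1+r)-(1-c)r\}=-c-\log(1-c)\le\frac{c^2}{2(1-|c|)}\le\tfrac38b^2 .$$
That is,
$$\phi_b(r)\le-\log(1+r)\qquad\text{for all }r>-1\text{ and }|b|\le\tfrac13. \tag{5}$$

From now on, $Q$, $y$, $F$, and $N$ denote their values after round $T$, and $x=x_{T+1}$. Since $x$ minimizes $F$ on $\mathcal H$, the tangent of $F$ at $x$ takes the value $\min_{\mathcal H}F$ at $u$. We bound this tangent term by term.

Fix $t$. Let $y^1,\dots,y^j$ be the centers created in rounds $t,\dots,T$, where $j=j_t$, and let $y^{j+1}=x$. Round $t$ contributes
$$\sum_{k=1}^{j+1}\theta_k\,\phi_{b_k}(\langle z_t,u\rangle),\qquad b_k=\langle z_t,y^k\rangle,\qquad\theta=(2^{-1},\dots,2^{-j},2^{-j}).$$
The weights $\theta_k$ sum to one. The bounds on the displacements give
$$\tfrac{30}{31}\big(\tfrac{14}{15}\big)^kx_t\le y^k\le\tfrac{30}{29}\big(\tfrac{16}{15}\big)^kx_t .$$
Since $1+b_k=\langle a_t,y^k\rangle/\langle a_t,x_t\rangle$, the mean $\bar b=\sum_k\theta_kb_k$ satisfies
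$$\tfrac{30}{31}\cdot\tfrac78=\tfrac{30}{31}\sum_{k\ge1}\big(\tfrac7{15}\big)^k\le1+\bar b\le\tfrac{30}{29}\sum_{k\ge1}\big(\tfrac8{15}\big)^k=\tfrac{30}{29}\cdot\tfrac87 .$$
Thus $|\bar b|\le1/3$. By concavity in $b$, (5), and (1), the contribution of round $t$ is at most $f_t(u)-f_t(x_t)$.

For the barrier, let $v=u\oslash y$. For $|b|\le1/30$, we have $\phi_b(v(i)-1)\le1-v(i)+|v(i)-1|/40\le2-v(i)/2$. Therefore
$$\min_{\mathcal H}F\le-R_T(u)+\lambda h(y)+\lambda\sum_i\big(2-v(i)/2\big). \tag{6}$$

**The determinant.** With $Y=\operatorname{diag}(y)$, the operator $N$ is the compression to $E$ of $\frac34\big(\lambda Y^{-2}+\sum_t2^{-j_t}z_tz_t^\top\big)$. From $y\le\frac{30}{29}(\frac{16}{15})^{j_t}x_t$ we get $2^{-j_t}\|y\odot z_t\|_2^2\le2\|s_t(x_t)\|_2^2$. So this matrix is at most $\frac34(\lambda+2H)Y^{-2}$.

The eigenvalues of $Y^{-2}$ are at least one. By interlacing, its compression to $E$ has determinant at most $\det Y^{-2}=d^{2d}\exp(2h(y))$. Since $\Phi$ never decreases,
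$$-\min_{\mathcal H}F\le\tfrac23\log\frac{\det N}{\det N_0}\le d\log(1+H)+\tfrac43h(y)+2\log d .$$
Combine this with (6), and use $\frac43\le\lambda$ and $0\le h(y)=h(u)+\sum_i\log v(i)$. We obtain
$$R_T(u)\le2\lambda h(u)+\lambda\sum_i\big(2\log v(i)+2-v(i)/2\big)+d\log(1+H)+2\log d .$$
Each summand is at most $2\log4<2.8$, and $2\log d\le0.2\lambda d$. ∎

### C.2 Proof of Corollary 4.2

Since $x+s_t(x)\ge(1-\operatorname{osc}(a_t))x$, we have $\|s_t(x)\|_2\le\|s_t(x)\|_1\le2\operatorname{osc}(a_t)$. So Algorithm 1 satisfies the first regret bound with $B=1$.

*Quadratic time.* Store $N^{-1}$ and the coefficients of $Q$. Step 2 takes $O(d^2)$ time by the Sherman–Morrison formula, and a soft restart takes $O(d^3)$. Use two copies, of which only the active one plays and receives data. When the active copy needs a soft restart, activate the other. The newly active copy plays at least $50d$ rounds, and the pending restart is spread over those rounds. Every round now takes $O(d^2)$ time. Theorem 4.1 applies to the subsequence seen by each copy, so the regret bound at most doubles.

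*Batches.* Hold each portfolio $x$ for a batch $J$ of $B$ rounds. Then pass on the single vector $\bar a=\frac1B\sum_{t\in J}a_t/\langle a_t,x\rangle$. For the analysis, complete the last batch with copies of $e$. Since $\langle\bar a,x\rangle=1$, Jensen's inequality gives
$$\sum_{t\in J}\big(f_t(x)-f_t(u)\big)\le B\log\frac{\langle\bar a,u\rangle}{\langle\bar a,x\rangle}.$$
Also $\operatorname{osc}(\bar a)\le\max_{t\in J}\operatorname{osc}(a_t)$, because the minimum entry is superadditive and the maximum entry is subadditive. Batching therefore multiplies the regret bound by at most $B$.

Let two independent copies of the quadratic-time algorithm serve alternate batches. Each spreads its update over the other's batch. Initialization is included in the first update, since the first portfolio is $e/d$. This doubles the regret bound once more and gives $O(d+d^2/B)$ time in every round.

*Worst case.* For $T\ge2$ and $u\in\Delta$, let $u'=(1-1/T)u+e/(dT)$. Then $h(u')\le d\log T$ and $L_T(u')\le L_T(u)+2$. For $T=1$, the regret is at most $\log d$. ∎

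## Appendix D. Proofs in Section 5 (Guided Newton Method)

### D.1 Proof of Lemma 5.1

Let $s_t=s_t(p_t)$, $r_t=p_t+s_t\in\Delta$, and $\rho_t=\langle e,y_t\rangle$. Define
$$\sigma_t:=y_t\odot g_t=y_t-r_t,\qquad G:=\sum_{t=1}^T\|\sigma_t\|_2^2 .$$
Note that $\langle g_t,y_t\rangle=\langle e,\sigma_t\rangle=\rho_t-1$.

**Invariants.** If $w_t(i)\ge1$, then $w'_{t+1}(i)=w_t(i)(1-r_t(i)/20)+1/20\ge1$. If $\delta_t(i)>0$, then $w_{t+1}(i)=m_{t+1}(i)$. Otherwise $w_{t+1}(i)=w'_{t+1}(i)\le m_t(i)$. Also $0\le\delta_t\le e/40$. The first assertion follows by induction. In particular, $y_t\le e$ and $\|\sigma_t\|_\infty\le1$.

**Upper bound on the regret.** The updates telescope to
$$\sum_{t\le\tau}g_t=20\,(w_{\tau+1}+m_{\tau+1}-2d\,e). \tag{7}$$
Moreover, the two cases above give
$$\frac{w_{t+1}(i)}{w_t(i)}\le1+\frac{\sigma_t(i)}{20}=\frac{w'_{t+1}(i)}{w_t(i)}\le\frac{w_{t+1}(i)}{w_t(i)}\cdot\frac{m_{t+1}(i)}{m_t(i)} .$$
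Take logarithms, use $\zeta-\zeta^2\le\log(1+\zeta)\le\zeta$, and sum over $i$ and $t$. For every $\tau\le T$,
$$-20\,d\log d\le\sum_{t\le\tau}(\rho_t-1)\le40\,d\log(1+T)+G/20 . \tag{8}$$
The function $\tilde f_t(y):=-\log\langle a_t,y\rangle+\langle e,y\rangle-1$ is convex, agrees with $f_t$ on $\Delta$, and has gradient $g_t$ at $y_t$. Since $d\le M$ and $\log T\le M$, (7) and (8) give
$$\sum_t\tilde f_t(y_t)-L_T^\star\le\sum_t\langle g_t,y_t-u\rangle\le G/20+50M^2-20\langle m_{T+1},u\rangle . \tag{9}$$

**Lower bound on the regret.** We have $\sigma_t+s_t=(\rho_t-1)p_t$ and $\|p_t\|_2^2\le\|p_t\|_\infty\le1/\max\{1,\rho_t\}$. By (3),
$$\tilde f_t(y_t)-f_t(p_t)=\rho_t-1-\log\rho_t\ge\tfrac12\|\sigma_t+s_t\|_2^2 . \tag{10}$$
For $\alpha,\beta>0$, we have $\alpha\|\sigma+s\|_2^2+\beta\|s\|_2^2\ge\frac{\alpha\beta}{\alpha+\beta}\|\sigma\|_2^2$. Combining (10) with parts (i) and (ii) of Lemma 3.2 therefore gives
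$$\tilde f_t(y_t)\ge\tfrac13\|\sigma_t\|_2^2,\qquad\tilde f_t(y_t)\ge f_t(\operatorname{tilt}_t(p_t))+\tfrac1{10}\|\sigma_t\|_2^2-\tfrac18\|s_t(p_t)-s_{t-1}(p_t)\|_2^2 .$$
Assume that $\sum_tf_t(\operatorname{tilt}_t(p_t))>L_T^\star$. If $L_T^\star\le M$, sum the first inequality. If $V_T\le M$, sum the second, whose subtracted terms total at most $(M+2)/8$. In both cases,
$$\sum_t\tilde f_t(y_t)-L_T^\star\ge G/10-M .$$
With (9), this yields $G/20+20\langle m_{T+1},u\rangle\le51M^2$.

**The three conclusions.** Recall that $P=M^4$ and that $M_0$ is large. Part (i) follows from the last inequality, (9), and (10).

We also have $\sum_t\|\sigma_t\|_1^2\le dG=O(M^3)$ and $|\rho_t-1|\le\|\sigma_t\|_1$. Since $y_t\odot z_t=(\rho_t-1)r_t-\sigma_t$,
$$\|z_t\oslash m_t\|_1\le\|y_t\odot z_t\|_1\le2\|\sigma_t\|_1 .$$
This proves (ii).

For (iii), write
$$z_t(i)=(\rho_t-1)-g_t(i)-(\rho_t-1)g_t(i)$$
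and sum over $t\le\tau$. In absolute value, the first sum is $O(M^2)$ by (8), and the second is $O(m_\tau(i))$ by (7). The third is $O(M^3m_\tau(i))$, because $|g_t(i)|\le m_t(i)\|\sigma_t\|_1$. So $|\sum_{t\le\tau}z_t(i)|=O(M^3)\,m_\tau(i)$. Subtracting two such sums proves (iii). ∎

### D.2 Proof of Theorem 5.2

Every run puts positive weight on $p_t$, so Algorithm 3 plays in $\operatorname{ri}\Delta$. If the tilted strategy has loss at most $L_T^\star$, then $R_T\le\log2$. Assume otherwise, so that (i)–(iii) of Lemma 5.1 hold for a minimizer $u$. The number of events is at most $1+d\log(d+T)\le P$, and $n\le P$. By (1) and (i),
$$\Gamma:=\sum_t\log(1+\langle z_t,u\rangle)=\sum_tf_t(p_t)-L_T^\star\le P .$$
We show that the slots gain almost $\Gamma$ over the guide.

**Step 1: Cutting time into pieces.** Call asset $i$ *late* in round $t$ if $k_t(i)\ge k_T(i)-1$. Let $I_t$ be the set of late assets. Begin a new *segment* in round $1$ and in every round in which some asset $i$ enters level $k_T(i)-1$ or $k_T(i)$. There are at most $2d+1$ segments. Within a segment, $I_t$ is constant and no late asset changes its level.

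We divide the segments into *pieces*. Each piece begins at an event and is assigned a slot that starts a run at that event and keeps it throughout the piece.

- For the per-asset schedule, each segment is a piece. The first is assigned slot $0$. Any other is assigned the slot of an asset that caused it to begin. That asset is late, so its slot does not restart within the segment.
- For the dyadic schedule, let $\alpha$ be the number of the event that begins the segment. Take the largest slot $l$ with $2^l\mid\alpha$, and follow it until event $\alpha+2^l$ or the end of the segment. Repeat from there. The slot index increases each time, and the top slot never restarts because there are at most $P$ events. So each segment has at most $n=O(\log M)$ pieces.

The number $\kappa\le P$ of pieces is thus $O(d)$ for the first schedule and $O(d\log M)$ for the second.

**Step 2: Assets are not needed until they are late.** Asset $i$ fails to be late exactly on an initial interval of rounds. On that interval, $m_t(i)\le m_T(i)/K$, so $u(i)m_t(i)\le P^{-2}$ by (i). Define
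$$\zeta_t:=(P-1)\sum_{i\notin I_t}u(i)z_t(i).$$
Then $|\zeta_t|\le\|z_t\oslash m_t\|_1/P$. By (ii), $\sum_t\zeta_t^2\le1/P$, and in particular $|\zeta_t|\le1/2$. Applying (iii) to each asset gives $|\sum_t\zeta_t|\le d$. Now
$$q_t:=1+\Big(1-\frac1P\Big)\sum_{i\in I_t}u(i)z_t(i)=\Big(1-\frac1P\Big)\big(1+\langle z_t,u\rangle\big)+\frac1P(1-\zeta_t).$$
By the concavity of the logarithm and (3),
$$\sum_t\log q_t\ge\Big(1-\frac1P\Big)\Gamma-\frac{d+1}P\ge\Big(1-\frac1P\Big)\Gamma-1 . \tag{11}$$

**Step 3: One piece.** Fix a piece $J$ with first round $\tau$ and late set $I$. The definition of $c_{\tau,t}$ gives
$$c_{\tau,t}(i)\,m_t(i)\le K^2,\qquad1/c_{\tau,\tau}(i)\le1+m_\tau(i)/K . \tag{12}$$
Set $\pi(i)=(1-1/P)\,u(i)/c_{\tau,\tau}(i)$ for $i\in I$, and $\pi(i)=0$ for $i\in[d]\setminus I$. By (12) and (i), these weights sum to at most $(1-1/P)(1+P/K)\le1$. Put the remaining weight on synthetic asset $0$. No late asset changes level in $J$, so (2) gives $\langle\tilde a_t,\pi\rangle=q_t$ for all $t\in J$.

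To move $\pi$ away from the boundary, let $\pi^\circ=(\frac12,\frac1{2d},\dots,\frac1{2d})$. Then $\langle\tilde a_t,\pi^\circ\rangle=1+\zeta_t^\circ$, where
$$\zeta_t^\circ=\frac1{2d}\sum_{i=1}^dc_{\tau,t}(i)z_t(i)\ge-\frac12 .$$
Each $c_{\tau,t}(i)$ is constant on an initial part of $J$ and zero afterwards. So (12), (iii), and (ii) give $|\sum_{t\in J}\zeta^\circ_t|\le K^2P$ and $\sum_{t\in J}(\zeta_t^\circ)^2\le K^4P$. By (3), $\sum_{t\in J}\log\langle\tilde a_t,\pi^\circ\rangle\ge-K^5$.

Let $\gamma=K^{-6}$ and $\pi'=(1-\gamma)\pi+\gamma\pi^\circ$. By concavity,
$$\sum_{t\in J}\log\langle\tilde a_t,\pi'\rangle\ge(1-\gamma)\sum_{t\in J}\log q_t-\frac1K .$$
The log-barrier in dimension $d+1$ satisfies $h(\pi')\le(d+1)\log(2/\gamma)$. Since $\tilde a_t(0)=1$,
$$\operatorname{osc}(\tilde a_t)\le\sum_i|\tilde a_t(i)-1|\le K^2\|z_t\oslash m_t\|_1,$$
and hence $\sum_{t\in J}\operatorname{osc}(\tilde a_t)^2\le K^4P$. Let $\hat x_t$ be the portfolio of the assigned run. Corollary 4.2 with comparator $\pi'$ gives
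$$\sum_{t\in J}\big(f_t(p_t)-f_t(\hat x_t)\big)\ge(1-\gamma)\sum_{t\in J}\log q_t-O(Bd^2\log M). \tag{13}$$

**Step 4: Summing up.** Since $\Gamma\le P$, we have $(1-\gamma)(1-1/P)\Gamma\ge\Gamma-2$. Sum (13) over the pieces, and use (11) and the definition of $\Gamma$:
$$\sum_tf_t(\hat x_t)\le L_T^\star+O(\kappa Bd^2\log M).$$
At an event, each slot keeps at least a fraction $1-1/P$ of its own wealth and receives a fraction $1/(nP)$ of the wealth of every slot. Following the assigned slots, we find that the final wealth of Algorithm 3 is at least
$$\tfrac12\,(1-1/P)^P\,(nP)^{-\kappa}\prod_t\langle a_t,\hat x_t\rangle .$$
Therefore $R_T=O(\kappa Bd^2\log M)$. The bounds on $\kappa$ from Step 1 complete the proof. ∎

## Appendix E. Proofs in Section 6 (Data-Dependent Bounds)

### E.1 Proof of Proposition 6.1

There are at most $2(4M^3+1)^d$ strategies, and all play in $\operatorname{ri}\Delta$. By Lemma 3.1, it suffices to find one whose loss is at most $L_T^\star+d+2$.

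Let $u$ minimize $L_T+h$ over $\operatorname{ri}\Delta$. The optimality condition, together with $\langle\nabla L_T(u),u\rangle=-T$, gives
$$\nabla L_T(u)=e\oslash u-(T+d)e .$$
Since $\nabla L_T(u)\le0$, we have $u(i)\ge1/(T+d)\ge\exp(-2M)$. For $x\in\Delta$, we have $\langle\nabla L_T(u),x-u\rangle=\sum_ix(i)/u(i)-d\ge-d$. By convexity, $L_T(u)\le L_T^\star+d$.

Let $\delta=M^{-2}$. Round the entries of $u$ up to the grid and normalize. This gives $x\in\mathcal U_M$ with $u/(1+\delta)\le x\le(1+\delta)u$. Let $\zeta_t=\langle a_t,x\rangle/\langle a_t,u\rangle-1$. Then $|\zeta_t|\le\delta$ and
$$-\sum_t\zeta_t=\langle\nabla L_T(u),x-u\rangle\le d\delta\le1 .$$
Also $\zeta_t=-(1+\zeta_t)\langle s_t(x),u\oslash x-e\rangle$, so $\zeta_t^2\le4d\delta^2\|s_t(x)\|_2^2$. With $H=\sum_t\|s_t(x)\|_2^2$, inequality (3) gives
$$L_T(x)\le L_T^\star+d+1+\frac H{16M}. \tag{14}$$

If $H\le16M$, the constant strategy $x$ suffices. This covers the case $L_T^\star\le M$, because Lemma 3.2(i) and (14) then give $H\le3M+H/2$.

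If $H>16M$, we must therefore have $V_T\le M$. By Lemma 3.2(ii) and (14), the tilted strategy has loss at most $L_T(x)-H/8+(M+2)/8\le L_T^\star+d+1$. ∎

### E.2 Proof of Proposition 6.2

Treat an unfinished last block as finished. Let $b_1,\dots,b_{T'}$ be the final values of $b$ in the blocks.

**Number of blocks.** If asset $i$ ends a block, then it was alive throughout the block. So $S(i)$ was at most $\exp(3M)$ when the block began, and it grew by more than $1/M$ during the block. Hence $T'\le d(M\exp(3M)+1)+1\le\exp(4M)$.

**Loss of the comparator.** Let $u$ minimize $L_T$. Since $\langle S_T,u\rangle\le L_T^\star\le M$, the assets with $S_T(i)>\exp(3M)$ have total weight $\mu\le M\exp(-3M)$ in $u$. Remove them and normalize to obtain $\bar u$. Every asset in the support of $\bar u$ is alive in all rounds.

Let $q=\langle a_t,u\rangle\ge\exp(-M)$ and $\bar q=\langle a_t,\bar u\rangle$. From $(1-\mu)(1-\bar q)\le1-q$ we get
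$$\bar q\ge q-2\mu(1-q)\ge q-\tfrac1M\,q(1-q).$$
By Lemma 3.2(iii), $f_t(\bar u)\le(1+2/M)f_t(u)$.

Let $u_t=\bar u\odot b/\langle\bar u,b\rangle$, where $b$ has its value at the start of round $t$. On the support of $\bar u$, this $b$ has entries in $[1-1/M,1]$. So $|u_t-\bar u|\le\frac2M\bar u$ entrywise. Taking inner products with $a_t$ and with $e-a_t$ gives
$$\langle a_t,u_t\rangle\ge\bar q-\tfrac2M\min\{\bar q,1-\bar q\}\ge\bar q-\tfrac4M\,\bar q(1-\bar q).$$
By Lemma 3.2(iii) again, $f_t(u_t)\le(1+8/M)f_t(\bar u)$. Within each block, the factors $\langle a_t,u_t\rangle$ telescope. Therefore
$$-\sum_k\log\langle b_k,\bar u\rangle=\sum_tf_t(u_t)\le(1+2/M)(1+8/M)L_T^\star\le L_T^\star+11 . \tag{15}$$
Each $f_t(u_t)$ is finite, so $b$ never becomes zero.

**Conclusion.** Normalizing the vectors $b_k\le e$ only decreases the losses. So the game seen by $\mathsf A_{4M}$ is $4M$-easy. Since $a_t\ge\bar a_t$, the loss of $\mathsf C_M$ in block $k$ is at most $-\log\langle b_k,x\rangle$, where $x$ is the portfolio of $\mathsf A_{4M}$ for that block. Regret does not depend on the normalization. By (15), the total loss is at most $L_T^\star+11+\Psi(4M)$. ∎

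### E.3 Proof of Theorem 6.3

Let $\mathcal W$ be a finite prefix-free set of binary words. For $w\in\mathcal W$, let $\theta(w)$ be its fraction of ones, and assume that $\theta(w)\le1/d$. Let $\ell(w)$ be the probability of $w$ under independent Bernoulli($\theta(w)$) letters.

Encode a tuple $(w_1,\dots,w_{d-1})\in\mathcal W^{d-1}$ as a game. Read the words in order. In $w_i$, a one stands for the price relatives $e_i$, and a zero stands for $e-e_i$. Pad the game to $T$ rounds with copies of $e$.

Since $\langle e_i,x\rangle+\langle e-e_i,x\rangle=1$, the algorithm defines a probability distribution for each next letter. The concatenated words form a prefix-free set, so the final wealths of the algorithm sum to at most one over all tuples. The portfolio with $u(i)=\theta(w_i)$ for $i<d$, and the remaining weight on asset $d$, has final wealth $\prod_i\ell(w_i)$. Hence some tuple gives
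$$R_T\ge(d-1)\log\sum_{w\in\mathcal W}\ell(w).$$
It remains to choose $\mathcal W$ so that all these games meet the constraints and $\sum_w\ell(w)\ge D^{1/6}$. Recall that $d\le D^{1/3}/8$.

**Case 1: $\log T\ge D/2$.** Let $J=\lfloor\exp(D/(4d))\rfloor$ and $\mathcal W=\{0^{n-1}1:d\le n\le J\}$. Then $\ell(0^{n-1}1)\ge1/(3n)$.

Each game has at most $dJ\le\exp(D/2)\le T$ rounds before padding, and $L_T^\star\le d\log(3J)\le D\le L$. The price relatives change at most $2(d-1)$ times, so $V_T\le4d\le V$. Finally,
$$\sum_w\ell(w)\ge\frac13\log\frac{J+1}d\ge\frac13\Big(\frac D{4d}-\log d\Big)\ge\frac{D^{2/3}}3\ge D^{1/6}.$$

**Case 2: $\log T<D/2$.** Then $V\ge D/2$. Let $k=\lfloor D/(4d^2)\rfloor\ge8D^{1/3}$ and $n=dk$. Let $\mathcal W$ consist of the words of length $n$ with between $1$ and $k$ ones.

Each game has $(d-1)n\le D/4\le V/2\le T$ rounds before padding, so $V_T\le V$. Since $\ell(w)\ge2^{-n}$, we also have $L_T^\star\le D\le L$. For $1\le j<n$, the standard estimate [6, Lemma 17.5.1] reads
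$$\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\ge\sqrt{\frac{n}{8j(n-j)}} .$$
Thus $\sum_w\ell(w)\ge\sum_{j=1}^k(8j)^{-1/2}\ge\sqrt{k/8}\ge D^{1/6}$. ∎
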